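# Exact Convergence Conditions for a Generalized Inexact Proximal Point Method under the Kurdyka-Lojasiewicz Inequality

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the inexact proximal point method of Bento and Soubeyran (Set-Valued Var. Anal. 23: 501-517, 2015), in which the perturbation term is a convex function $\Gamma$ of a quasi distance. Their convergence theorem for bounded sequences requires a curvature bound on $\Gamma$ and a quasi distance equivalent to the norm. We replace both hypotheses by the summability of one scalar sequence. This sequence is built from $\Gamma$, the desingularizing function, a bound on the subgradients of the quasi distance and the constants of the method. The condition is exact: whenever it fails, some convex problem with the same data has a bounded sequence of iterates with no limit. We make it explicit for Kurdyka-Lojasiewicz and for Lojasiewicz objectives. We also characterize the functions $\Gamma$ that work for all semi-algebraic objectives, continuous on their domains, and all continuous semi-algebraic quasi distances that are positive and locally Lipschitz off the diagonal. None of these functions satisfies the earlier curvature bound, and one of them makes every bounded sequence converge R-superlinearly.

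**AMS Classification.** 49J52 · 49M37 · 65K10 · 90C26 · 90C30.

**Keywords.** Nonconvex optimization · Kurdyka-Lojasiewicz inequality · Inexact proximal algorithms · Quasi distance · Speed of convergence

## 1 Introduction

The proximal point method was developed by Martinet [2] and Rockafellar [3] for convex and monotone problems. Attouch and Bolte [4] and Attouch et al. [5] showed that the Kurdyka-Lojasiewicz (KL) inequality can take the place of convexity, and Moreno et al. [6] replaced the norm by a quasi distance $q$. Bento and Soubeyran [1] then considered an inexact method with perturbation term $\Gamma[q(x^k,\cdot)]$. Their main result [1, Theorem 3.1] states that bounded sequences have finite length and converge to a critical point, provided that $q$ is equivalent to the norm and $\Gamma$ has a bounded rate of curvature.

In the behavioral reading of [1], $q$ is a cost of changing and $\Gamma$ measures resistance to change. The two hypotheses exclude costs that behave like a root of the size of the change, and resistances that vanish faster than every power. In this paper we determine what the method needs in their place. We describe $q$ by a modulus $\ell$ that bounds its subgradients and may blow up at the diagonal. Under the standing assumptions of Section 2, and for bounded sequences, we prove the following.

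- Convergence follows from the summability of a scalar sequence, which also bounds the values and the remaining length (Theorem 3.1). If summability fails, there is a counterexample with the same data. If $\ell\Gamma'$ is nondecreasing near zero, the bounds are attained at every iteration (Theorem 3.2).
- Convergence for all KL functions holds exactly when both $\ell$ and the curvature of $\Gamma$ are bounded. For Lojasiewicz functions the exact conditions are much weaker (Theorem 3.3). For that class, a suitable $\Gamma$ exists if and only if $\log(1+\log\ell)$ is integrable at zero (Corollary 3.1).
- One $\Gamma$ can serve all semi-algebraic problems whose quasi distance is locally Lipschitz off the diagonal, even with R-superlinear speed. Such a $\Gamma$ must violate the curvature bound of [1] (Corollaries 3.2 and 3.3).
- For power functions $\Gamma$ and $\ell$ there is a sharp threshold on the Lojasiewicz exponent. At and beyond it, even the exact method can fail to converge (Theorem 3.4 and Proposition 3.3).

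Several works extend [5] in other directions. Frankel et al. [7] and Ochs [8] allow variable parameters and errors, with quadratic decrease. For power perturbations of the norm, superlinear rates are obtained by Qian and Pan [9], Bento et al. [10] and Ahookhosh et al. [11], in a range of exponents tied to the power. Li et al. [12] give sufficient conditions for abstract descent schemes with more general moduli. The metric results of [13, 14] impose the KL inequality on the slope defined by the metric. We keep the Euclidean inequality, which is the one that semi-algebraic functions satisfy. To our knowledge, none of these works gives a necessary and sufficient condition on $\Gamma$ or on the modulus of $q$.

The idea of comparing a descent method with a scalar worst-case sequence is taken from Bolte et al. [15], who treat convex functions with quadratic decrease. Wang and Wang [16] optimize the length bound that the usual KL argument provides. We obtain attained bounds by combining a different scalar recursion with the classical summation argument of majorization theory [17]. The trapping of the iterates follows [5], and the separation into slow and fast steps follows [4].

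Section 2 fixes the formulation. Section 3 contains the convergence theorem, its converse, the explicit criteria and the rates. Section 4 applies them to habituation processes, and Section 5 concludes.

## 2 The Generalized Proximal Setting

We consider the problem
$$\min f(x),\qquad x\in\mathbb R^n. \tag{1}$$
As in [1], $f:\mathbb R^n\to\mathbb R\cup\{+\infty\}$ is always proper, lower semicontinuous, bounded from below and continuous on its domain.

**Definition 2.1.** *In this paper, a quasi distance is a continuous map $q:\mathbb R^n\times\mathbb R^n\to\mathbb R_+$ that vanishes exactly on the diagonal and satisfies $q(x,y)\le q(x,z)+q(z,y)$ for all $x,y,z$.*

Throughout, $\Gamma:\mathbb R_+\to\mathbb R_+$ is continuously differentiable, with
$$\Gamma[0]=\Gamma'[0]=0,\qquad \Gamma'\ \text{strictly increasing}. \tag{2}$$
A formula for $\Gamma$ given only near zero refers to any extension satisfying (2). We write
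$$m(t):=\Gamma[t]/t,\qquad m(0):=0.$$
The function $m$ is continuous and strictly increasing, and $m\le\Gamma'$. The exact generalized proximal method is
$$x^{k+1}\in\operatorname{argmin}_y\{f(y)+\lambda_k\Gamma[q(x^k,y)]\}. \tag{3}$$

The analysis in [1] uses two further hypotheses, which we do **not** assume:
$$\beta_1\|x-y\|\le q(x,y)\le\beta_2\|x-y\|\quad\text{for some }\beta_1,\beta_2>0, \tag{4}$$
$$\Gamma'[t/r_0]=O(m(t))\ \text{ as }t\downarrow0,\quad\text{for some }r_0\in\,]0,1[. \tag{5}$$

**Remark 2.1.** Condition (5) is equivalent to $\Gamma'=O(m)$. One implication follows from the monotonicity of $\Gamma'$. Conversely, if $\Gamma'\le\rho m$ near zero, then $\Gamma[t]/t^\rho$ is nonincreasing there, so $\Gamma'[t/r_0]\le\rho r_0^{1-\rho}m(t)$. In that case we also have $\Gamma[t]\ge ct^\rho$ near zero, for some $c>0$.

We call $\Gamma$ *flat* if $\Gamma[t]=o(t^N)$ as $t\downarrow0$ for every $N$. By Remark 2.1, no flat function satisfies (5). The symbol $\int_0$ denotes an integral over a sufficiently small interval $]0,\delta[$.

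## 3 The Inexact Method for KL Functions: Exact Conditions for Convergence

### 3.1 Tools from subdifferential calculus

We denote by $\partial$ the limiting subdifferential, and call $x$ *critical* if $0\in\partial f(x)$. We use the following facts from [18, Chapters 8-10].

- If $x^j\to x$, $f(x^j)\to f(x)$ and $w^j\to w$ with $w^j\in\partial f(x^j)$, then $w\in\partial f(x)$.
- If $h$ is $L$-Lipschitz near $x$, its subgradients at $x$ have norm at most $L$, and $\partial(f+h)(x)\subset\partial f(x)+\partial h(x)$. If also $h(x)>0$, then $\partial(\Gamma\circ h)(x)=\Gamma'[h(x)]\partial h(x)$.
- The subdifferential of a maximum of finitely many $C^1$ functions is the convex hull of the active gradients.

**Definition 3.1.** *A modulus is a continuous nonincreasing function $\ell:\,]0,+\infty[\,\to[1,+\infty[$. The quasi distance $q$ has modulus $\ell$ on $K\subset\mathbb R^n$ if*
$$\|v\|\le\ell(q(x,y))\quad\text{for all distinct }x,y\in K\text{ and all }v\in\partial q(x,\cdot)(y). \tag{6}$$

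Under (4), $q(x,\cdot)$ is $\beta_2$-Lipschitz, so $q$ has a constant modulus. By compactness, any quasi distance that is locally Lipschitz off the diagonal has some modulus on each compact set.

### 3.2 The algorithm

We study the algorithm of [1] without modification.

**Algorithm 3.1.** *The data are $x^0\in\operatorname{dom}f$, $0<\bar\lambda\le\tilde\lambda<+\infty$, $\sigma\in[0,1[$ and $b>0$. Iteration $k$ selects $\lambda_k\in[\bar\lambda,\tilde\lambda]$ and a triple $(x^{k+1},w^{k+1},v^{k+1})$ with*
$$f(x^k)-f(x^{k+1})\ge\lambda_k(1-\sigma)\Gamma[q(x^k,x^{k+1})], \tag{7}$$
$$w^{k+1}\in\partial f(x^{k+1}),\qquad v^{k+1}\in\partial q(x^k,\cdot)(x^{k+1}), \tag{8}$$
$$\|w^{k+1}\|\le b\,\Gamma'[q(x^k,x^{k+1})]\,\|v^{k+1}\|. \tag{9}$$

**Remark 3.1.** Let $q$ be locally Lipschitz off the diagonal and let $b\ge\tilde\lambda$. By the rules of Section 3.1, every solution $x^{k+1}\ne x^k$ of (3) satisfies (7)-(9). Suppose instead that $x^k$ solves (3), and that $q$ has a modulus $\ell$ near $x^k$ with $\ell(t)\Gamma'[t]\to0$ as $t\downarrow0$. The mean value inequality then gives $\Gamma[q(x^k,y)]=o(\|y-x^k\|)$, so $x^k$ is critical.

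If $x^{k+1}=x^k$, then (9) shows that this point is critical, and the algorithm stops. We therefore consider infinite sequences with $x^{k+1}\ne x^k$. Put
$$d_k:=q(x^k,x^{k+1}),\qquad \Delta_k:=\sum_{j\ge k}d_j,\qquad a:=\bar\lambda(1-\sigma),\qquad \psi:=b\,\ell\,\Gamma'.$$

**Assumption 3.1.** *The sequence $\{x^k\}$ is generated by Algorithm 3.1 and lies in a compact set $K$ on which $q$ has modulus $\ell$.*

Under this assumption,
$$f(x^{k+1})+a\Gamma[d_k]\le f(x^k),\qquad \|w^{k+1}\|\le\psi(d_k). \tag{10}$$

### 3.3 Convergence and its converse

**Proposition 3.1.** *Let Assumption 3.1 hold and let $\tilde x$ be an accumulation point of $\{x^k\}$. Then $f(x^k)$ decreases strictly to $f(\tilde x)$, and $d_k\to0$. If $\psi(t)\to0$ as $t\downarrow0$, then $\tilde x$ is critical.*

*Proof.* By (10), the values decrease strictly and $\sum\Gamma[d_k]<+\infty$, so $d_k\to0$. Lower semicontinuity gives $\tilde x\in\operatorname{dom}f$, and continuity on the domain gives $f(x^k)\to f(\tilde x)$. If $\psi(0+)=0$, then $w^k\to0$, and the closedness of $\partial f$ gives $0\in\partial f(\tilde x)$. □

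**Definition 3.2.** *A desingularizing function is a continuous concave function $\varphi:[0,\eta[\,\to\mathbb R_+$, of class $C^1$ on $]0,\eta[$, with $\varphi(0)=0$, $\varphi'>0$ and $\varphi'(0+)=+\infty$. Put $g:=1/\varphi'$ on $]0,\eta[$ and $g:=0$ on $]-\infty,0]$. The function $f$ has the KL property at $\tilde x$ with $\varphi$ if, for some neighborhood $U$ of $\tilde x$,*
$$\operatorname{dist}(0,\partial f(x))\ge g(f(x)-f(\tilde x))\quad\text{whenever }x\in U,\ 0<f(x)-f(\tilde x)<\eta. \tag{11}$$
*It is a KL function if each point of $\operatorname{dom}\partial f$ admits such a $\varphi$. It is a Lojasiewicz function if each such point admits $\varphi(s)=cs^{1-\theta}$ for some $c>0$ and some exponent $\theta\in\,]0,1[$.*

The requirement $\varphi'(0+)=+\infty$ does not change the class of KL functions, since $\sqrt s$ may be added to $\varphi$. It makes the nondecreasing function $g$ continuous. Proper lower semicontinuous semi-algebraic functions are Lojasiewicz functions [19, Section 4.3].

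A *gauge* is a continuous nondecreasing function $\Psi:\mathbb R_+\to\mathbb R_+$ that vanishes exactly at $0$. Given a gauge and $s_0\in\,]0,\eta[$, define the *comparison sequence* by
$$t_k:=\min\{t\ge0:\ \Psi(t)\ge g(s_k-a\Gamma[t])\},\qquad s_{k+1}:=s_k-a\Gamma[t_k]. \tag{12}$$
The function $t\mapsto\Psi(t)-g(s_k-a\Gamma[t])$ is continuous, negative at $0$ and positive at $\Gamma^{-1}[s_k/a]$. Hence $t_k>0$, $0<s_{k+1}<s_k$ and $\Psi(t_k)=g(s_{k+1})$. The last equality shows that $t_k$ belongs to the set defining $t_{k+1}$. Also $a\sum\Gamma[t_k]\le s_0$, so $t_k\to0$, and then $g(s_k)\to0$ and $s_k\to0$. In summary,
$$t_{k+1}\le t_k,\qquad \Psi(t_k)=g(s_{k+1}),\qquad s_k=a\sum_{j\ge k}\Gamma[t_j]. \tag{13}$$
We write $\Lambda_\Psi(s_0):=\sum_{k\ge0}t_k\in\,]0,+\infty]$.

**Lemma 3.1.** *Let $N\le+\infty$, and let nonnegative numbers $e_k,d_k$ satisfy $e_0\le s_0$ and*
$$e_{k+1}+a\Gamma[d_k]\le e_k,\qquad g(e_{k+1})\le\Psi(d_k),\qquad 0\le k<N. \tag{14}$$
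*Then $e_{k+1}\le s_{k+1}$ and $\sum_{k\le j<N}d_j\le\sum_{j\ge k}t_j$ for $0\le k<N$.*

*Proof.* Suppose that $e_k\le s_k$, and define $d\ge d_k$ by $a\Gamma[d]=s_k-e_{k+1}$. Then $\Psi(d)\ge g(e_{k+1})=g(s_k-a\Gamma[d])$. Thus $t_k\le d$, that is, $e_{k+1}\le s_{k+1}$. The first assertion follows by induction.

Put $d_j:=0$ for $j\ge N$. The first assertion, (13) and (14) give
$$\sum_{j\ge i}\Gamma[d_j]\le\sum_{j\ge i}\Gamma[t_j],\qquad i\ge0.$$
We may assume that $\sum t_j<+\infty$. The numbers $c_j:=1/\Gamma'[t_j]$ are nondecreasing. Writing $c_j=c_k+\sum_{k<i\le j}(c_i-c_{i-1})$ and interchanging nonnegative sums, we obtain
$$\sum_{j\ge k}c_j\Gamma[d_j]\le\sum_{j\ge k}c_j\Gamma[t_j]\le\sum_{j\ge k}t_j<+\infty.$$
By convexity, $d_j\le t_j+c_j(\Gamma[d_j]-\Gamma[t_j])$. Summing over $j\ge k$ completes the proof. □

Applied to two comparison sequences, the lemma shows that $\Lambda_\Psi$ is nondecreasing. Moreover $\Lambda_\Psi(s_k)=\sum_{j\ge k}t_j$ and $s_k\to0$. Hence either $\Lambda_\Psi\equiv+\infty$, or $\Lambda_\Psi$ is finite everywhere and $\Lambda_\Psi(0+)=0$. Our condition on the data $(\Gamma,\ell,\varphi,a,b)$ is the following.

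> **(S)** There is a gauge $\Psi$ with $\Psi\ge\psi$ near zero and $\Lambda_\Psi<+\infty$.

The next lemma shows that only one gauge has to be tested. Call a sequence of positive numbers $\{d_k\}$ *feasible* if the numbers $e_k:=a\sum_{j\ge k}\Gamma[d_j]$ satisfy $e_0<\eta$ and $g(e_{k+1})\le\psi(d_k)$ for all $k$. A feasible sequence tends to zero, and its tails are feasible.

**Lemma 3.2.** *The following are equivalent:*

*a) condition (S) holds;*

*b) every feasible sequence is summable;*

*c) $\psi(0+)=0$ and $\Lambda_{\Psi_*}<+\infty$, where $\Psi_*(t):=\sup_{0<\xi\le t}\psi(\xi)$ and $\Psi_*(0):=0$.*

*They imply that*
$$\psi(t)<g(4a\,m(t))\quad\text{for all small }t>0. \tag{15}$$

*Proof.* Clearly c) implies a). Lemma 3.1, applied to a tail of a feasible sequence, shows that a) implies b).

Assume b), and suppose that (15) fails. Choose $\tau_j\in\,]0,1]$ with
$$4a\,m(\tau_0)<\eta,\qquad m(\tau_{j+1})\le m(\tau_j)/2,\qquad \psi(\tau_j)\ge g(4a\,m(\tau_j)).$$
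Form a sequence whose $j$-th block consists of $\lceil1/\tau_j\rceil$ copies of $\tau_j$. This block has sum at least $1$ and contributes at most $2m(\tau_j)$ to $\sum\Gamma[d_k]$. Hence $e_{k+1}\le4a\,m(\tau_j)$ for every $k$ in the block. The sequence is feasible and not summable, a contradiction. So (15) holds. In particular $\psi(0+)=0$, and $\Psi_*$ is a gauge.

Let $\{(s_k,t_k)\}$ be a comparison sequence for $\Psi_*$. Choose $t_k'\in\,]0,t_k]$ with $\psi(t_k')=\Psi_*(t_k)$. For each even $k$, replace the pair $t_k,t_{k+1}$ by $n_k:=\lceil t_{k+1}/t_k'\rceil$ copies of $t_k'$. We have $\Gamma[t_k']\le\Gamma[t_k]$ and, by convexity,
$$(n_k-1)\Gamma[t_k']\le\Gamma[(n_k-1)t_k']\le\Gamma[t_{k+1}].$$
Consequently, for any term of this block, the sum of $\Gamma$ over all later terms is at most $s_{k+1}/a$. Since $g(s_{k+1})=\psi(t_k')$, the new sequence is feasible. Its sum is at least $t_1+t_3+\cdots$, which is therefore finite. As $\{t_k\}$ is nonincreasing, c) follows. □

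**Theorem 3.1.** *Let Assumption 3.1 hold, and let $f$ have the KL property with $\varphi$ at an accumulation point $\tilde x$ of $\{x^k\}$. Suppose that (S) holds with the gauge $\Psi$. Then $\sum_kq(x^k,x^{k+1})<+\infty$, the sequence converges to $\tilde x$, and $\tilde x$ is critical. Moreover, there is $k_0$ such that the comparison sequence starting at $s_0=f(x^{k_0})-f(\tilde x)$ satisfies*
$$f(x^{k_0+k})-f(\tilde x)\le s_k,\qquad q(x^{k_0+k},\tilde x)\le\Delta_{k_0+k}\le\sum_{j\ge k}t_j,\qquad k\ge0. \tag{16}$$

*Proof.* By Proposition 3.1, $\tilde x$ is critical and $e_k:=f(x^k)-f(\tilde x)$ decreases strictly to zero. Let $U$ be as in (11). Since $K$ is compact and $q(\tilde x,\cdot)$ is continuous and vanishes only at $\tilde x$, there is $\delta>0$ such that
$$\{y\in K:\ q(\tilde x,y)<3\delta\}\subset U.$$
Choose $k_0$ such that $q(\tilde x,x^{k_0})<\delta$, $e_{k_0}<\eta$ and $\Lambda_\Psi(e_{k_0})<\delta$, and such that $d_k<\delta$ and $\psi(d_k)\le\Psi(d_k)$ for all $k\ge k_0$. Renumber so that $k_0=0$.

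Suppose that $x^0,\dots,x^N\in U$, which is true for $N=0$. Then (10) and (11) give (14), and Lemma 3.1 yields $\sum_{j<N}d_j<\delta$. Hence
$$q(\tilde x,x^{N+1})\le q(\tilde x,x^0)+\sum_{j<N}d_j+d_N<3\delta,$$
so $x^{N+1}\in U$. By induction all iterates lie in $U$. Lemma 3.1 with $N=+\infty$ now gives $e_k\le s_k$ and $\Delta_k\le\sum_{j\ge k}t_j$.

For $i>k$ we have $q(x^k,x^i)\le\Delta_k$. Letting $x^i\to\tilde x$ along a subsequence gives $q(x^k,\tilde x)\le\Delta_k$, which completes (16). Every accumulation point $x'$ thus satisfies $q(x',\tilde x)=0$, so the bounded sequence converges to $\tilde x$. □

**Theorem 3.2.** *Fix $\Gamma$, $\ell$, $\varphi$ and the parameters of Algorithm 3.1.*

*i) Suppose that (S) fails. Then there are a convex $C^1$ function $f$ on $\mathbb R^3$, with the KL property with $\varphi$ at every point, and a metric $q$, locally Lipschitz off the diagonal and with modulus $\ell$ on $\mathbb R^3$, for which Algorithm 3.1 can generate a bounded sequence with no limit.*

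*ii) Suppose that (S) holds and $\psi$ is nondecreasing near zero. For every small $s_0>0$ there are $f$ and $q$ of the same kind, and a convergent sequence generated by Algorithm 3.1, for which all inequalities in (16) are equalities, with $\Psi=\Psi_*$ and $k_0=0$.*

*iii) Suppose that $\ell\equiv1$ and $b\ge a$. Then i) can be realized in the Euclidean plane, and so can the equalities $f(x^k)-f(\tilde x)=s_k$ and $\Delta_k=\sum_{j\ge k}t_j$ of ii). If also $\varphi(s)=s^{1/p}$ with $p>1$, one can take $f(u,y)=|y|^p$.*

*Proof.* We use an elementary observation. If $h_k\ge0$, $h_k\to0$ and $\sum h_k=+\infty$, then signs can be chosen so that the partial sums of $\sum\pm h_k$ are bounded and have no limit. Indeed, add terms until the sum exceeds $1$, subtract terms until it is negative, and repeat.

*Construction.* Let $\{d_k\}$ be feasible, with $e_0$ so small that $g(e_0)\le1$ and $a\Gamma[d_k]\le d_k$ for all $k$. Let $F$ be the even function equal to $\varphi^{-1}$ on $[0,\varphi(e_0)]$ and affine with slope $g(e_0)$ on $[\varphi(e_0),+\infty[$. It is convex, $C^1$ and $1$-Lipschitz, and $F'=g\circ F$ on $[0,\varphi(e_0)]$. Put
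$$f(u,y,z):=F(y).$$
Near points with $y=0$, (11) holds with equality. At other points the gradient is nonzero, so (11) holds on a small neighborhood because $g(0+)=0$.

Let $\Phi(y):=\operatorname{sgn}(y)F(y)$, which is strictly increasing and $C^1$. Let $\omega$ be the inverse of $t\mapsto\int_0^td\xi/\ell(\xi)$. Then $\omega'=\ell\circ\omega$, so $\omega$ is increasing and concave, hence subadditive. Therefore
$$q\big((u,y,z),(u',y',z')\big):=\max\{|u'-u|,\ |\Phi(y')-\Phi(y)|,\ \omega(|z'-z|)\} \tag{17}$$
is a continuous metric. Off the diagonal, the active terms are positive and hence locally $C^1$. Their gradients with respect to the second point have norms $1$, at most $1$, and $\ell(q)$, respectively. So $q$ is locally Lipschitz off the diagonal and has modulus $\ell$.

Define $x^k=(u_k,y_k,z_k)$ by $u_0=z_0=0$ and
$$y_k=\varphi(e_k),\qquad u_{k+1}=u_k\pm d_k,\qquad z_{k+1}=z_k\pm\omega^{-1}(d_k).$$
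In the last formula take the minus sign exactly when $z_k>0$, which keeps $\{z_k\}$ bounded. Then $f(x^k)=e_k$ and
$$q(x^k,x^{k+1})=\max\{d_k,\ a\Gamma[d_k],\ d_k\}=d_k.$$
Thus (7) holds with $\lambda_k=\bar\lambda$. The third term of (17) is active, so we can choose $v^{k+1}$ in (8) with norm $\ell(d_k)$. Finally, $\|\nabla f(x^{k+1})\|=g(e_{k+1})\le\psi(d_k)$, which is (9).

*Proof of i).* By Lemma 3.2 there is a feasible sequence that is not summable. Apply the construction to a tail of it, and choose the signs for $u_k$ by the observation above.

*Proof of ii).* Near zero we have $\Psi_*=\psi$. For small $s_0$, (13) shows that $\{t_k\}$ is feasible with $e_k=s_k$. Apply the construction with $u_{k+1}=u_k+t_k$. Since $\omega^{-1}(t)\le t$, the sequence has a limit $\tilde x$, and $f(\tilde x)=0$. The first coordinate gives $q(x^k,\tilde x)\ge\sum_{j\ge k}t_j$, and the triangle inequality gives the reverse bound.

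*Proof of iii).* Here $\Psi_*=b\Gamma'$. Take its comparison sequence, and put $f(u,y):=F(y)$ with $e_0=s_0$, $y_k:=\varphi(s_k)$ and $\delta_k:=y_k-y_{k+1}$. By concavity and (13),
$$\delta_k\le\varphi'(s_{k+1})\,a\Gamma[t_k]=\frac{a\Gamma[t_k]}{b\Gamma'[t_k]}\le t_k.$$
Set $u_{k+1}:=u_k\pm h_k$, where $h_k:=(t_k^2-\delta_k^2)^{1/2}$. The Euclidean steps have length $t_k$, and (7)-(9) hold. This gives the two equalities. If (S) fails, then $\sum t_k=+\infty$, while $h_k\ge t_k-\delta_k$ and $\sum\delta_k=y_0$. The observation then gives a bounded sequence with no limit. The affine extension of $F$ is not used here, which proves the last claim. □

### 3.4 Explicit criteria

For positive numbers $\xi_i$ we have $\sum\xi_i=\int_0^\infty\#\{i:\xi_i>t\}\,dt$. Hence, for every $\gamma>1$,
$$\begin{aligned}\sum_i\Gamma^{-1}[2^{-i}]<+\infty&\iff\int_0\log\frac1{\Gamma[t]}\,dt<+\infty,\\ \sum_i\Gamma^{-1}[\exp(-\gamma^i)]<+\infty&\iff\int_0\log\log\frac1{\Gamma[t]}\,dt<+\infty.\end{aligned} \tag{18}$$

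**Proposition 3.2.** *Let $\Psi$ be a strictly increasing gauge, and put $\tau:=\Psi^{-1}\circ g$ near zero. If $\Lambda_\Psi<+\infty$, then*
$$\int_0\frac{ds}{m(\tau(s))}<+\infty.$$
*The converse holds if $\int_0\log(1/\Gamma[t])\,dt<+\infty$.*

*Proof.* Take $s_0$ small, so that in particular $\Gamma[t_0]\le1$. For $k\ge1$, the interval $[s_{k+1},s_k]$ has length $at_km(t_k)$, and $t_k\le\tau\le t_{k-1}$ on it. Therefore
$$a\,t_k\frac{m(t_k)}{m(t_{k-1})}\le\int_{s_{k+1}}^{s_k}\frac{ds}{m(\tau(s))}\le a\,t_k.$$
The right inequality proves the first assertion. If the integral is finite, the left inequality shows that the $t_k$ with $m(t_k)\ge m(t_{k-1})/2$ have a finite sum. The $i$-th of the remaining indices satisfies $\Gamma[t_k]\le2^{-i}$, and (18) applies. □

**Remark 3.2.** Let $\ell$ be constant and $\log(1/\Gamma)$ integrable at zero, and take $\Psi=\psi$. With the elasticity $\rho:=\Gamma'/m$, condition (S) becomes
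$$\int_0\rho(\tau(s))\,\varphi'(s)\,ds<+\infty.$$
Condition (5) asks that the elasticity be bounded, whereas this integrability is all that is needed.

We say that $(\Gamma,\ell)$ is *convergent* for a class of objectives if every sequence satisfying Assumption 3.1 converges, whatever the dimension, the objective in the class, the quasi distance and the parameters.

**Theorem 3.3.**

*i) The pair $(\Gamma,\ell)$ is convergent for KL functions if and only if $\ell\Gamma'=O(m)$ at zero, that is, if and only if $\ell$ is bounded and (5) holds.*

*ii) It is convergent for Lojasiewicz functions if and only if*
$$\ell(t)\Gamma'[t]=O(m(t)^\kappa)\ \text{ as }t\downarrow0,\quad\text{for every }\kappa\in\,]0,1[, \tag{A}$$
$$\int_0\log\log\frac1{\Gamma[t]}\,dt<+\infty. \tag{B}$$

*In the affirmative cases, Theorem 3.1 applies to every such sequence. If $\ell\equiv1$, the counterexamples can be taken in the Euclidean plane, and in ii) with $f(u,y)=y^p$ for an even integer $p$.*

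*Proof.* The two conditions in i) are equivalent by Remark 2.1, since $\ell\ge1$ and $\Gamma'\ge m$.

*Sufficiency.* In both cases $\psi(0+)=0$, so accumulation points are critical and belong to $\operatorname{dom}\partial f$. It remains to verify (S).

In i), take $\Psi=Cm$ with $C$ large. Then $1/m(\tau(s))=C\varphi'(s)$ is integrable at zero. So is $\log(1/\Gamma)$, by Remark 2.1. Proposition 3.2 gives (S).

In ii), let $\varphi(s)=cs^{1-\theta}$. Choose $\varepsilon\in\,]0,1[$ with $\theta(1+2\varepsilon)<1$, and put $\Psi:=m^{\theta(1+2\varepsilon)}$. Condition (A), used with a larger exponent, gives $\Psi\ge\psi$ near zero. Write $\mu_k:=m(t_k)$, and take $s_0$ so small that $t_0\le1$ and $\mu_0\le\exp(-1)$. By (13), $s_{k+1}=C\mu_k^{1+2\varepsilon}$ for a constant $C$. Thus, for $k\ge1$,
$$a\,t_k\mu_k=C(\mu_{k-1}^{1+2\varepsilon}-\mu_k^{1+2\varepsilon})\le3C\mu_{k-1}^{2\varepsilon}(\mu_{k-1}-\mu_k).$$
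If $\mu_k\ge\mu_{k-1}^{1+\varepsilon}$, it follows that
$$t_k\le\frac{3C}{a}\mu_{k-1}^{\varepsilon-1}(\mu_{k-1}-\mu_k)\le\frac{3C}{a\varepsilon}(\mu_{k-1}^\varepsilon-\mu_k^\varepsilon),$$
and these terms have a finite sum. The $i$-th of the remaining indices satisfies
$$\Gamma[t_k]\le\mu_k\le\exp(-(1+\varepsilon)^i).$$
These terms have a finite sum by (B) and (18).

*Necessity.* Take $\bar\lambda=b=1$ and $\sigma=0$, so that $a=1$. By Theorem 3.2, (S) must hold for every $\varphi$ in case i), and for every $\varphi(s)=s^{1-\theta}$ in case ii).

In i), suppose that $\psi(\tau_j)\ge2^jm(\tau_j)$ for some $\tau_j\downarrow0$. Put $\zeta_j:=4m(\tau_j)$ and
$$\varphi(s):=\sqrt s+12\sum_{j\ge1}2^{-j}\big(1-\exp(-s/\zeta_j)\big).$$
The derivative of the $j$-th term of the sum is at most $2^{-j}/s$. So the differentiated series converges locally uniformly on $]0,+\infty[$, and $\varphi$ is a desingularizing function. Moreover,
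$$\varphi'(\zeta_j)\ge\frac{3\exp(-1)}{2^jm(\tau_j)}\ge\frac1{\psi(\tau_j)},$$
which contradicts (15).

In ii), we have $g(s)=s^\theta/(1-\theta)$, so (15) gives $\ell\Gamma'=O(m^\theta)$. Letting $\theta$ approach $1$ proves (A). Next fix $\theta$ and put
$$d_k:=\Gamma^{-1}[\exp(-\theta^{-k})]. \tag{19}$$
For large $k$ we have $e_{k+1}=\sum_{j>k}\Gamma[d_j]\le2\exp(-\theta^{-k-1})$, and hence
$$g(e_{k+1})\le\frac{2\Gamma[d_k]}{1-\theta}\le\frac{2d_k}{1-\theta}\Gamma'[d_k]\le\psi(d_k).$$
A tail of (19) is therefore feasible. By Lemma 3.2 it is summable, and (18) gives (B).

Only the exponents $\theta=1-1/p$ with $p$ even are needed in this argument. The final assertion thus follows from Theorem 3.2 iii). □

Part i) contains the convergence statement of [1, Theorem 3.1], and shows that the lower bound in (4) is not needed for it. Part ii) tells us how far the upper bound can be relaxed.

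**Corollary 3.1.** *Let $\ell$ be a modulus. There is a $\Gamma$ such that $(\Gamma,\ell)$ is convergent for Lojasiewicz functions if and only if $M:=\log(1+\log\ell)$ is integrable at zero.*

*Proof.* Condition (A) gives $\ell\le1/\Gamma'\le1/\Gamma$ near zero. Then (B) shows that $M$ is integrable.

Conversely, let $M$ be integrable. It is nonnegative and nonincreasing, so $M(t)=O(1/t)$. Put
$$H(t):=t^{-1/2}+\int_{t/3}^tM(\xi)\frac{d\xi}{\xi}.$$
Then $t^{-1/2}+M(t)\le H(t)\le t^{-1/2}+2M(t/3)$, so $H$ is integrable at zero. Also $H'<0$ and $|H'(t)|=O(t^{-2})$. Define $\Gamma$ by $\Gamma[0]=0$ and $\Gamma'=\exp(-\exp H)$. It satisfies (2).

We have $\Gamma[t]\ge t^3\Gamma'[t-t^3]$ and $H(t-t^3)=H(t)+O(t)$. Hence
$$\log\frac1{m(t)}\le\log\frac1{\Gamma[t]}\le(1+o(1))\exp H(t),$$
which gives (B). Since $\log\ell\le\exp M=o(\exp H)$, we also have $\log(1/(\ell\Gamma'))=(1-o(1))\exp H$. The two estimates give (A). □

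Call $(f,q)$ a *semi-algebraic pair* if $f$ and $q$ are semi-algebraic and $q$ is locally Lipschitz off the diagonal.

**Corollary 3.2.** *The following are equivalent:*

*a) for every semi-algebraic pair and all parameters, every bounded sequence generated by Algorithm 3.1 converges;*

*b) $\Gamma$ is flat, satisfies (B), and satisfies (A) with $\ell\equiv1$.*

*In this case the sequences have finite $q$-length and their limits are critical.*

*Proof.* Assume b), and let $K$ be a closed ball containing the sequence. For $t>0$, consider
$$\sup\{\|v\|:\ x,y\in K,\ q(x,y)\ge t,\ v\in\partial q(x,\cdot)(y)\},$$
with $\sup\emptyset=0$. This function of $t$ is nonincreasing, finite by compactness, and semi-algebraic by the Tarski-Seidenberg theorem. A semi-algebraic function of one variable is $O(t^{-N})$ at $0+$ for some $N$ [20, Section 2.6]. So $q$ has a modulus $\ell(t)=L\max\{1,t^{-N}\}$ on $K$. Flatness gives $\ell=O(m^{-\varepsilon})$ for every $\varepsilon>0$. Hence (A) holds for this $\ell$, and Theorem 3.3 applies.

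Assume a). The Euclidean examples in Theorem 3.3 give (B), and (A) with $\ell\equiv1$. If $\Gamma$ is not flat, there are a positive integer $N$ and $\tau_j\downarrow0$ with $m(\tau_j)\ge\tau_j^N$. For $\ell(t)=\max\{1,t^{-N}\}$ we then have $\psi(\tau_j)\ge b$, so (S) fails for $\varphi(s)=\sqrt s$. With these data the pair constructed in Theorem 3.2 i) is semi-algebraic, contradicting a). □

### 3.5 Speed of convergence

For $\gamma>1$ put
$$R_\gamma(k):=\sum_{j\ge k}\Gamma^{-1}[\exp(-\gamma^j)].$$

**Theorem 3.4.** *Let Assumption 3.1 hold, and let $f$ have the KL property with exponent $\theta\in\,]0,1[$ at an accumulation point $\tilde x$.*

*i) Let $\Gamma[t]=t^\alpha$ and $\ell(t)=L\max\{1,t^{1-r}\}$, where $L\ge1$ and $1\le r<\alpha$. Put $\nu:=(\alpha-r)/\theta$. Then (S) holds if and only if*
$$\theta<\frac{\alpha-r}{\alpha-1}. \tag{20}$$
*In that case, for some $c>0$,*
$$\Delta_k=\begin{cases}O\big(\exp(-c(\nu/\alpha)^k)\big),&\nu>\alpha,\\ O(\exp(-ck)),&\nu=\alpha,\\ O\big(k^{1-1/(\alpha-\nu)}\big),&\alpha-1<\nu<\alpha.\end{cases}$$

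*ii) Let $\Gamma$ be flat and let (A) and (B) hold. For every $\gamma\in\,]1,1/\theta[$, we have $\Delta_k\le R_\gamma(k)$ for all large $k$. On the other hand, for $a=b=1$ and $f(u,y)=|y|^{1/(1-\theta)}$ in the Euclidean plane, there are a convergent sequence generated by Algorithm 3.1 and an integer $k_1$ with $\Delta_k\ge R_{1/\theta}(k+k_1)$ for all $k$.*

*Proof.* i) Near zero, $\Psi_*$ is a multiple of $t^{\alpha-r}$. For small $s_0$, (13) shows that $s_{k+1}$ is a fixed multiple of $t_k^\nu$. Hence, for some $C>0$,
$$t_{k-1}^\nu-t_k^\nu=Ct_k^\alpha,\qquad k\ge1.$$
If $\nu>\alpha$, the numbers $\hat t_k:=C^{-1/(\nu-\alpha)}t_k$ tend to zero and satisfy $\hat t_k\le\hat t_{k-1}^{\,\nu/\alpha}$. If $\nu=\alpha$, then $\{t_k\}$ is geometric. If $\nu<\alpha$, then
$$t_k^{\nu-\alpha}-t_{k-1}^{\nu-\alpha}=t_k^{\nu-\alpha}\Big(1-(1+Ct_k^{\alpha-\nu})^{(\nu-\alpha)/\nu}\Big)\longrightarrow\frac{C(\alpha-\nu)}{\nu}.$$
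In this case $t_k$ is asymptotic to a positive multiple of $k^{-1/(\alpha-\nu)}$. Thus $\sum t_k<+\infty$ exactly when $\nu>\alpha-1$, which is (20). Lemma 3.2 and (16) give the assertions.

ii) The sequence converges by Theorem 3.1, since (S) was verified in the proof of Theorem 3.3. Flatness and (A) give $\psi=O(\Gamma^\kappa)$ for every $\kappa<1$. Fix $\gamma'\in\,]\gamma,1/\theta[$. By (10) and (11), for large $k$,
$$a\Gamma[d_{k+1}]\le f(x^{k+1})-f(\tilde x)\le C\psi(d_k)^{1/\theta}\le a\Gamma[d_k]^{\gamma'}.$$
So $\Gamma[d_k]\le\exp(-\gamma^k)$ for large $k$, which gives the upper bound.

For the lower bound, take $\ell\equiv1$ and $\varphi(s)=s^{1-\theta}$. Choose $k_1$ large, so that the tail of (19) from $k_1$ is feasible, and start the comparison sequence at $s_0=\sum_{j\ge k_1}\exp(-\theta^{-j})$. Lemma 3.1 gives $\sum_{j\ge k}t_j\ge R_{1/\theta}(k+k_1)$, and Theorem 3.2 iii) realizes this sum as $\Delta_k$. □

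For $r=1$, condition (20) always holds, and the rates in i) agree with those known from [1, 9]. For $r>1$ the threshold is a real restriction. A flat perturbation term removes it.

**Corollary 3.3.** *Let $\Gamma[t]=\exp(-\log^2t)$ near zero. For every semi-algebraic pair, every bounded sequence generated by Algorithm 3.1 converges to a critical point $\tilde x$. If $\theta$ is an exponent of $f$ at $\tilde x$, then*
$$\|x^k-\tilde x\|=O\big(\exp(-\gamma^{k/2})\big)\quad\text{for every }\gamma\in\,]1,1/\theta[.$$

*Proof.* This $\Gamma$ is flat and satisfies (B), and $\Gamma'[t]=2\log(1/t)\,m(t)$. So Corollary 3.2 applies, and its proof shows that (A) holds for a modulus of $q$. Theorem 3.4 ii) gives
$$q(x^k,\tilde x)\le R_\gamma(k)=O(\exp(-\gamma^{k/2}))$$
for large $k$. The functions $q(x,y)$ and $\|x-y\|$ are continuous, semi-algebraic and have the same zeros. By the Lojasiewicz inequality [20, Section 2.6], $\|x-y\|^N\le Cq(x,y)$ on any closed ball, for some $N$ and $C$. The exponent $N$ is absorbed by starting from a slightly larger $\gamma$. □

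The threshold (20) is sharp for the exact method as well.

**Proposition 3.3.** *Let $1<r<\alpha$, $(\alpha-r)/(\alpha-1)\le\theta<1$, $p=1/(1-\theta)$ and $\varepsilon=(r-1)/(r+1)$. On $\mathbb R^2$, put*
$$f(u,y)=|y|^p,\qquad P(u,y)=\max\{|u|,\ (1+\varepsilon)|y|^{1/r}-\varepsilon|u|\},\qquad q(x,x')=P(x'-x).$$
*Then $q$ is a metric with modulus $2^r\max\{1,t^{1-r}\}$. For $\Gamma[t]=t^\alpha$ and $\lambda_k\equiv1$, every sequence generated by (3) from a point with $y_0>0$ has infinite length. Some of these sequences are bounded and have no limit.*

*Proof.* The number $|y|^{1/r}$ is a strict convex combination of the two terms in $P$. So $P\ge|y|^{1/r}$, with equality exactly when $|u|=|y|^{1/r}$. In particular, $P$ vanishes only at the origin.

Let $|y_1|\le|y_2|$. Concavity gives $|y_1+y_2|^{1/r}\le|y_2|^{1/r}+|y_1|^{1/r}/r$. Hence the second term of $P(u_1+u_2,y_1+y_2)$ is at most
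$$P(u_2,y_2)+\frac{1+\varepsilon}{r}|y_1|^{1/r}+\varepsilon|u_1|\le P(u_2,y_2)+P(u_1,y_1),$$
because $(1+\varepsilon)/r+\varepsilon=1$. The first term obeys the same bound, so $q$ is a metric. At a nonzero point where the second term is active, $|y|^{1/r}\ge P/2$. Therefore $P$ is locally Lipschitz away from the origin, with subgradients of norm at most $1+(P/2)^{1-r}$. This gives the modulus.

Minimizing first over $u$ in (3), we find that $y_{k+1}$ minimizes $|y|^p+|y-y_k|^{\alpha/r}$. We also find that $u_{k+1}=u_k\pm d_k$, with either sign allowed, where $d_k=|y_k-y_{k+1}|^{1/r}$. Thus $0<y_{k+1}<y_k$ and
$$p\,y_{k+1}^{p-1}=(\alpha/r)\,d_k^{\alpha-r}.$$
It follows that $d_k$ and $y_k$ decrease to zero. Then $y_{k+1}=\sum_{j>k}d_j^r\le d_k^{r-1}\Delta_{k+1}$, so for some $c>0$,
$$\Delta_{k+1}\ge c\,d_k^{\frac{\alpha-r}{p-1}-(r-1)}.$$
The exponent is nonpositive by the assumption on $\theta$. Hence $\Delta_k$ does not tend to zero, and $\sum|u_{k+1}-u_k|=\sum d_k=+\infty$. Choosing the signs as in Theorem 3.2 completes the proof. □

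The choice $\alpha=2$, $r=3/2$, $\theta=1/2$ is allowed. So the exact method with a quadratic $\Gamma$ can fail to converge for $f(u,y)=y^2$ and a semi-algebraic metric.

## 4 Application. Resistance to change and the speed of habituation

### 4.1 Costs to change with economies of scale

In the example of [1], $x^j$ is the number of workers of type $j$, and hiring and firing costs are linear. Suppose instead that these costs are concave, and that the most expensive adjustment determines the total:
$$q(x,y)=\max_j\max\big\{h_+^j(y^j-x^j)_+^{1/r_j},\ h_-^j(x^j-y^j)_+^{1/r_j}\big\},\qquad h_\pm^j>0,\quad r_j\ge1.$$
This is a quasi distance, and it violates (4) when $r:=\max_jr_j>1$. Differentiating the active terms shows that it has a modulus $L\max\{1,t^{1-r}\}$.

Consider a Lojasiewicz objective and a bounded process of changes satisfying (7)-(9). With resistance $\Gamma[t]=t^\alpha$, the process settles into a routine if (20) holds at an accumulation point. With $\Gamma[t]=\exp(-\log^2t)$, it does so for all values of the $r_j$ and of $\theta$.

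### 4.2 Resistance can be too weak

Among power functions, weaker resistance to small changes gives better guaranteed rates [1, Section 4.4]. This trend does not continue indefinitely. Let $\ell\equiv1$ and let $f$ have exponent $\theta$. Each function in the table is flat and satisfies (A), and each row is weaker near zero than the preceding one. The last column follows from Theorems 3.3 and 3.4 ii), with any $\gamma\in\,]1,1/\theta[$.

| $\Gamma[t]$ near zero | Elasticity $\Gamma'/m$ | Remaining length $\Delta_k$ |
|---|---|---|
| $\exp(-\log^2t)$ | $2\log(1/t)$ | $O(\exp(-\gamma^{k/2}))$ |
| $\exp(-1/t)$ | $1/t$ | $O(\gamma^{-k})$ |
| $\exp(-\exp(t^{-\beta}))$, $0<\beta<1$ | $\beta t^{-\beta}\exp(t^{-\beta})$ | $O(k^{1-1/\beta})$ |
| $\exp(-\exp(t^{-\beta}))$, $\beta\ge1$ | $\beta t^{-\beta}\exp(t^{-\beta})$ | may be infinite, with no limit |

In the second and third rows, Theorem 3.4 ii) also gives examples with $\Delta_k\ge c\theta^k$ and $\Delta_k\ge ck^{1-1/\beta}$, respectively. So the worst case really deteriorates. An agent whose resistance is too weak improves the payoff very quickly, but may keep moving among almost equally good actions.

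## 5 Conclusion

For bounded sequences of the generalized inexact proximal method, condition (S) replaces both the curvature bound and the norm equivalence of [1]. It is necessary for a guarantee covering all problems with the given data, although a particular problem may converge without it. Flat perturbation terms, which the earlier theory excludes, are required if one $\Gamma$ is to serve all semi-algebraic pairs.

Our rates count outer iterations and do not measure the cost of the subproblems. For the exact method (3), we have proved sharpness only for power functions. Finding its necessary and sufficient condition for general $\Gamma$ and $\ell$ is left open.

## References

1. Bento, G. C., Soubeyran, A.: A generalized inexact proximal point method for nonsmooth functions that satisfies Kurdyka Lojasiewicz inequality. Set-Valued Var. Anal. **23**, 501-517 (2015). Numbering refers to the preprint version.
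2. Martinet, B.: Régularisation d'inéquations variationnelles par approximations successives. Rev. Française Informat. Recherche Opérationnelle **4**, 154-158 (1970)
3. Rockafellar, R. T.: Monotone operators and the proximal point algorithm. SIAM J. Control Optim. **14**, 877-898 (1976)
4. Attouch, H., Bolte, J.: On the convergence of the proximal algorithm for nonsmooth functions involving analytic features. Math. Program. **116**, 5-16 (2009)
5. Attouch, H., Bolte, J., Svaiter, B. F.: Convergence of descent methods for semi-algebraic and tame problems. Math. Program. **137**, 91-129 (2013)
6. Moreno, F. G., Oliveira, P. R., Soubeyran, A.: A proximal algorithm with quasi distance. Application to habit's formation. Optimization **61**, 1383-1403 (2012)
7. Frankel, P., Garrigos, G., Peypouquet, J.: Splitting methods with variable metric for KL functions. arXiv:1405.1357
8. Ochs, P.: Unifying abstract inexact convergence theorems and block coordinate variable metric iPiano. arXiv:1602.07283
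9. Qian, Y., Pan, S.: A superlinear convergence framework for Kurdyka-Łojasiewicz optimization. arXiv:2210.12449
10. Bento, G. C., Mordukhovich, B. S., Mota, T. S., Nesterov, Yu.: Convergence of descent optimization algorithms under Polyak-Łojasiewicz-Kurdyka conditions. arXiv:2407.00812
11. Ahookhosh, M., Iusem, A., Kabgani, A., Lara, F.: Asymptotic convergence analysis of high-order proximal-point methods beyond sublinear rates. arXiv:2505.20484
12. Li, G., Mordukhovich, B., Zhu, J.: Generalized metric subregularity with applications to high-order regularized Newton methods. arXiv:2406.13207
13. Lewis, A. S., Tian, T.: The complexity of first-order optimization methods from a metric perspective. arXiv:2305.03208
14. Dello Schiavo, L., Maas, J., Pedrotti, F.: Local conditions for global convergence of gradient flows and proximal point sequences in metric spaces. arXiv:2304.05239
15. Bolte, J., Nguyen, T. P., Peypouquet, J., Suter, B. W.: From error bounds to the complexity of first-order descent methods for convex functions. Math. Program. **165**, 471-507 (2017)
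16. Wang, X., Wang, Z.: The exact modulus of the generalized concave Kurdyka-Łojasiewicz property. arXiv:2008.13257
17. Marshall, A. W., Olkin, I., Arnold, B. C.: Inequalities: Theory of Majorization and Its Applications, 2nd edn. Springer (2011)
18. Rockafellar, R. T., Wets, R.: Variational Analysis. Springer (1998)
19. Attouch, H., Bolte, J., Redont, P., Soubeyran, A.: Proximal alternating minimization and projection methods for nonconvex problems. Math. Oper. Res. **35**, 438-457 (2010)
20. Bochnak, J., Coste, M., Roy, M.-F.: Real Algebraic Geometry. Springer (1998)
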